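# What is the cheapest way to combine biased oracles? The Minimax Cost of Mixed-Fidelity Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradients for a downstream optimization task can often be bought from several sources that differ in price, bias and noise. For smooth strongly convex problems, Gupta and Li (2026) use one source per stage and discard a source once its bias exceeds the current accuracy scale. We determine the least cost that any algorithm can achieve in their model.

For every finite pool of oracles and every condition number $\kappa\ge2$, the optimal cost of a stage is the squared length of a shortest path through the pool, and these costs add over the stages. Our upper and lower bounds match up to constant factors, with an arbitrarily small fixed slack in the target accuracy. The lower bound holds for all randomized algorithms. It follows that switching is optimal for unbiased oracles, but can overpay by a factor $\Theta(\sqrt\kappa)$ for biased ones. When the biases of the $\ell$ oracles are unknown, we obtain a certified solution at $\widetilde O(\ell)$ times the sum of the known-bias cost and the price of one trusted gradient.

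## 1 Introduction

When language models label or complete a training set, each model and prompt gives a stochastic gradient oracle with its own price and its own errors. The user must decide how to divide a budget among them. Gupta and Li (2026) formalized this problem and proposed a switching policy. Each stage halves the squared distance to the optimum, using the cheapest oracle that can do so alone. We ask: *what is the least that any policy has to pay?*

Two noiseless oracles show why switching is not the whole answer. Suppose the first has price $c_1$ and twice the bias that the current stage allows, while the second is exact and has price $c_2\gg c_1$. Switching drops the first and pays about $c_2\sqrt\kappa$. Yet the two answers always differ by a small vector. An accelerated method can therefore run on the cheap oracle and buy the exact one at a few random iterations to cancel the bias. The stage then costs $O(c_1\sqrt\kappa+c_2)$. For a larger pool with noise, one must choose which oracles correct which, and rule out every other way of using them.

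**Framework.** We use the model of Gupta and Li. The problem is $f^*=\min_{x\in X}f(x)$, where $X\subseteq\mathbb R^d$ is closed and convex and $f:\mathbb R^d\to\mathbb R$ is $L$-smooth and $\mu$-strongly convex. As in their analysis, the minimizer satisfies $\nabla f(x^*)=0$. A point $y^0\in X$ with $\|y^0-x^*\|\le R_0$ is given.

There are $\ell$ oracles. A query to oracle $\lambda$ at $x\in X$ costs $c_\lambda>0$ and returns $\mathcal G_\lambda(x,\xi)$ for a fresh sample $\xi$. Its mean $g_\lambda(x)$ satisfies
$$
\|g_\lambda(x)-\nabla f(x)\|\le\mathcal B_\lambda,\qquad
\mathbb E\|\mathcal G_\lambda(x,\xi)-g_\lambda(x)\|^2\le\mathcal L_\lambda[f(x)-f^*]+\sigma_{\lambda,*}^2. \tag{1}
$$
Consider randomized algorithms that know these parameters and guarantee $\mathbb E\|\hat x-x^*\|^2\le\epsilon$ on every instance in every dimension. We write $\mathrm{Cost}^*(\epsilon)$ for the infimum of their worst-case expected costs.

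### 1.1 Contributions

- **The minimax cost with known bias.** Theorem 1 characterizes $\mathrm{Cost}^*$ by a shortest-path formula. It assumes no relation among the prices, biases and variances. The bounds have no gap in $\ell$, $\log\kappa$ or $\log(1/\epsilon)$. The main step is to turn shortest-path distances into one objective that is hard for all oracles at once.

- **The exact loss from switching.** Our algorithm never costs more than a constant times the bound of Gupta and Li, and it can be cheaper by a factor of order $\sqrt\kappa$. This is the largest possible gain over one-oracle stages (Corollary 1). We also obtain tight bounds for power-law prices (Corollary 2).

- **Unknown bias.** Theorem 2 replaces the switching benchmark in their certified guarantee by the minimax cost, up to a factor $\widetilde O(\ell)$.

### 1.2 Related work

**Switching and scheduling fidelity.** The model and the use of trusted gradients for certification come from Gupta and Li (2026). They compare their policy with the best fixed oracle and give no lower bound for a pool. Van Dessel and Glineur (2023) and Ardestani-Jaafari et al. (2026) optimize schedules of accuracies and of iterations per fidelity. Mohri et al. (2026) study finite sums with priced components.

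**Multilevel estimators.** Telescoping, its randomized form, and the square-root allocation of effort are established ideas (Giles, 2008; Blanchet and Glynn, 2015; Beatson and Adams, 2019). Peherstorfer et al. (2016) manage arbitrary surrogate models for mean estimation. Hu et al. (2024) optimize over a hierarchy with coupled levels.

The work closest to our algorithm is that of Paing and Jacot (2026). They apply a randomized telescope, with and without acceleration, to deterministic oracles whose price is the power $-\gamma$ of their error. Their lower bound is the price of one sufficiently accurate query, and it matches for $\gamma>2$. We adapt this estimator to noisy, uncoupled oracles with arbitrary prices. Separate query counts for different oracles also appear in gradient sliding (Lan, 2016).

**Lower bounds and state-dependent noise.** For one unbiased oracle, see Woodworth and Srebro (2021), Ilandarideva et al. (2025) and Lobanov et al. (2026). Our construction uses chain functions (Nesterov, 2004), flat regions around random directions (Woodworth and Srebro, 2016), and Bernoulli masking of the next link (Arjevani et al., 2023). To these we add a choice of parallel chains dual to the shortest path, and a smooth convex coupling that makes the stage costs add.

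### 1.3 Notation and organization

Norms are Euclidean, $\Pi_X$ is the projection onto $X$, and $\kappa=L/\mu$. We assume $0<\epsilon<R_0^2$ and put $K=\lceil\log_2(R_0^2/\epsilon)\rceil$. The notation $\widetilde O$ hides a fixed power of $\log(2\ell\kappa R_0^2/\epsilon)$.

Section 2 treats known bias, Section 3 compares the result with earlier bounds, and Section 4 treats unknown bias. The longer proofs are in Appendices A and B.

## 2 Known bias: shortest paths through the oracle pool

At target radius $r$, define the relative bias and the relative variance
$$
b_\lambda(r)=\frac{\mathcal B_\lambda}{\mu r},\qquad v_\lambda(r)=\frac{\mathcal L_\lambda}{\mu}+\frac{\sigma_{\lambda,*}^2}{\mu^2r^2}.
$$

**Definition 1 (Path length).** A *path* at radius $r$ is a sequence of oracles $\lambda_1,\dots,\lambda_J$ with $J\ge1$ and $b_{\lambda_J}(r)\le1$. Write $c_j,b_j,v_j$ for the parameters of $\lambda_j$, and set $b_0=\kappa^{1/4}$. The length of the path is
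$$
\sum_{j=1}^JD_j,\qquad D_j=\sqrt{c_j\,(b_{j-1}^2+v_j)}.
$$
Let $D(r)$ be the least length of a path, or $\infty$ if there is none. Define
$$
\mathcal C(\epsilon)=\sum_{k=0}^{K-1}D(r_k)^2,\qquad r_k^2=2^k\epsilon .
$$

Each oracle on a path pays for its own noise and for the bias of its predecessor. Only the first pays for the conditioning, and only the last has to be accurate. The function $D$ is nonincreasing, and Dijkstra's algorithm computes each value in $O(\ell^2)$ operations.

**Theorem 1 (Minimax cost).** *Fix any pool and any $\delta\in(0,1)$.*

*(a) If $\mathcal C(\epsilon)<\infty$, Algorithm 1 below spends at most $2^{18}\delta^{-3}\,\mathcal C(\epsilon)$ on every run, and its output satisfies*
$$\mathbb E\|\hat x-x^*\|^2\le\tfrac2\mu\mathbb E[f(\hat x)-f^*]\le(1+\delta)\epsilon .$$

*(b) If $\kappa\ge2$ and $\epsilon\le R_0^2/64$, then for a universal constant $c>0$,*
$$\mathrm{Cost}^*((1-\delta)\epsilon)\ge c\,\delta\,\mathcal C(\epsilon).$$

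The slack $\delta$ appears because $\mathcal C$ can jump when $\mu\sqrt\epsilon$ crosses a bias level. Suppose that $\kappa\ge2$, $\epsilon\le R_0^2/128$, and no $\mathcal B_\lambda^2$ lies in $[\mu^2\epsilon/2,2\mu^2\epsilon]$. In this range, halving $r^2$ at most doubles $D(r)^2$, so $\mathcal C(\epsilon/2)\le7\mathcal C(2\epsilon)$. Taking $\delta=1/2$ gives
$$\mathrm{Cost}^*(\epsilon)=\Theta(\mathcal C(\epsilon)).$$
Some restriction on $\kappa$ is necessary in (b), since one exact gradient solves the problem when $\kappa=1$.

### 2.1 Acceleration along a shortest path

**Lemma 1 (Shortest paths).** *Suppose $D(r)<\infty$.*

*(i) On a shortest path with the fewest oracles, $c_1\le\dots\le c_J$ and $b_0\ge b_1\ge\dots\ge b_J$.*

*(ii) For each $n\in[1,\sqrt\kappa]$, some oracle has $b_\lambda(r)^2\le n$ and $c_\lambda(n+v_\lambda(r))\le D(r)^2$.*

*Proof.* If $c_j<c_{j-1}$, then
$$\sqrt{c_j(b_{j-2}^2+v_j)}\le\sqrt{c_{j-1}}\,b_{j-2}+\sqrt{c_jv_j}\le D_{j-1}+D_j,$$
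so $\lambda_{j-1}$ can be deleted. If $b_j>b_{j-1}$, then $\lambda_j$ can be deleted. This remains true for $j=J$, because then $b_{J-1}<1\le b_0$, so $J\ge2$ and the path may end at $\lambda_{J-1}$.

For (ii), take the first $j\ge1$ with $b_j^2\le n$. Then $b_{j-1}^2\ge n$, so $c_j(n+v_j)\le D_j^2\le D(r)^2$. ∎

Fix a path as in (i), and set
$$
N=\lceil16\sqrt{\kappa/\delta}\rceil,\quad \Lambda=2^{13}\delta^{-2},\quad m_j=\frac{\Lambda D(r)D_j}{c_j},\quad p_j=\min\Big\{1,\frac{m_j}N\Big\}.
$$
Since $m_1\ge\Lambda\sqrt\kappa\ge N$, we have $p_1=1$.

At a point $x$, let $Y_j$ be the average of $\lceil m_j/N\rceil$ answers of $\lambda_j$. For $j\ge2$, let $Y_j'$ be the average of $\lceil m_{j-1}/(Np_j)\rceil$ further answers of $\lambda_{j-1}$, and put $Y'_1=0$. With independent coins $\zeta_j\sim\mathrm{Bernoulli}(p_j)$, define
$$
G(x)=\sum_{j=1}^J\frac{\zeta_j}{p_j}(Y_j-Y_j'). \tag{2}
$$
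Only the terms with $\zeta_j=1$ are purchased.

We feed (2) to a variant of accelerated stochastic approximation (Lan, 2012; Ghadimi and Lan, 2012). With $\theta_t=2/(t+1)$ and a gradient estimate $G_t$ at $\underline x_t$, one step is
$$
\begin{aligned}
\underline x_t&=(1-\theta_t)x_{t-1}+\theta_tz_{t-1},\\
z_t&=\arg\min_{z\in X}\Big\{t\langle G_t,z\rangle+\tfrac{t\mu}2\|z-\underline x_t\|^2+\tfrac\eta2\|z-z_{t-1}\|^2\Big\},\\
x_t&=(1-\theta_t)x_{t-1}+\theta_tz_t .
\end{aligned} \tag{3}
$$

> **Algorithm 1 (Shortest-path telescoping).** Set $y=y^0$ and $\eta=\delta\mu N^2/64$. For $k=K-1,\dots,0$:
> 1. Compute a path as in Lemma 1(i) at radius $r_k$.
> 2. Draw the coins for $N$ evaluations of (2). Redraw them all until the cost they prescribe is at most $32\Lambda D(r_k)^2/\delta$.
> 3. Using these coins, run (3) for $t=1,\dots,N$ from $x_0=z_0=y$. Set $y=x_N$.
>
> Return $\hat x=y$.

### 2.2 Why the bounds match

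*Proof sketch of Theorem 1.* The estimator (2) has the bias of the last oracle. Its relative variance, divided by $N$, is at most a constant times $\sum_j(b_{j-1}^2+v_j)/m_j$. Our choice of $m_j$ makes this sum small at cost $\sum_jc_jm_j=\Lambda D(r)^2$.

For the lower bound, we spread the minimizer over several hidden chains. The weight of a chain is an increment of the shortest-path distance between two bias levels. Each oracle conceals chains with small gradients inside its bias, masks intermediate chains with its noise, and exposes the rest. The triangle inequality for path lengths shows that a query to oracle $\lambda$ uncovers only an $O(c_\lambda/D(r)^2)$ fraction of a stage in expectation. A convex coupling hides each stage until a constant fraction of the previous one has been uncovered. Appendix A gives the full proof.

## 3 When does combining beat switching?

Put $R_s^2=2^{-s}R_0^2$. The policy of Gupta and Li (2026, Theorem 1 and Section 3.2) reaches accuracy $\epsilon$ at cost
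$$
\mathrm{Cost}_{\rm adap}(\epsilon)=\sum_{s=0}^{K-1}\ \min_{\lambda:\ \mathcal B_\lambda\le\sqrt3\mu R_s/72}c_\lambda\max\Big\{98\sqrt\kappa,\ 144\sqrt{\tfrac{\mathcal L_\lambda}\mu},\ \tfrac{102\mathcal L_\lambda}\mu,\ \tfrac{3072\sigma_{\lambda,*}^2}{\mu^2R_s^2}\Big\}.
$$
The maximum is $\Theta(\sqrt\kappa+v_\lambda(R_s))$, so their stages correspond to paths with $J=1$. Let $\mathcal C_1$ denote $\mathcal C$ restricted to such paths.

**Corollary 1 (Comparison with switching).**

*(i) For every pool, $\mathcal C(\epsilon)\le\mathcal C_1(\epsilon)\le\sqrt\kappa\,\mathcal C(\epsilon)$, and Algorithm 1 reaches accuracy $\epsilon$ at cost $O(\mathrm{Cost}_{\rm adap}(\epsilon))$.*

*(ii) For some pool of two oracles, it does so at cost $O(\mathrm{Cost}_{\rm adap}(\epsilon)/\sqrt\kappa)$.*

*(iii) If all oracles are unbiased, $\kappa\ge2$ and $\epsilon\le R_0^2/128$, then $\mathrm{Cost}^*(\epsilon)=\Theta(\mathrm{Cost}_{\rm adap}(\epsilon))$.*

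*Proof.* (i) The first inequality is immediate, and the second is Lemma 1(ii) with $n=1$. Run Algorithm 1 with target $\epsilon/2$ and $\delta=1/2$. Its radii can be matched with the $R_s$, using each $R_s$ at most twice, so that $r\ge R_s/2$. An oracle allowed at $R_s$ then has $b_\lambda(r)\le1$ and $v_\lambda(r)\le4v_\lambda(R_s)$. Hence $\mathcal C_1(\epsilon/2)=O(\mathrm{Cost}_{\rm adap}(\epsilon))$.

(ii) Take noiseless oracles with $(c,\mathcal B)=(1,2\mu\sqrt\epsilon)$ and $(K\sqrt\kappa,0)$. The last switching stage must use the second oracle and costs $98K\kappa$. On the other hand, $D(r)^2\le\sqrt\kappa$ for $r^2\ge4\epsilon$. For $r^2\in\{\epsilon/2,\epsilon,2\epsilon\}$, the two-oracle path gives $D(r)\le\kappa^{1/4}+(8K\sqrt\kappa)^{1/2}$. Thus $\mathcal C(\epsilon/2)=O(K\sqrt\kappa)$.

(iii) Every path can stop at its first oracle, so $\mathcal C=\mathcal C_1$. Since $R_{K-1-k}\ge r_k$, we get $\mathrm{Cost}_{\rm adap}(\epsilon)=O(\mathcal C(\epsilon))$. Now use (i) and the remark after Theorem 1. ∎

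For two oracles with $b_2\le1<b_1$, the stage cost is of order
$$
\min\big\{c_2(\sqrt\kappa+v_2),\ \ c_1(\sqrt\kappa+v_1)+c_2(b_1^2+v_2)\big\}.
$$
A cheap source can therefore remain useful until its bias reaches order $\kappa^{1/4}\mu r$, well beyond the switching threshold of order $\mu r$. It cannot reduce the statistical cost $c_2v_2$.

**Corollary 2 (Power-law prices).** *Let $\gamma>0$, $\kappa\ge2$ and $\epsilon\le R_0^2/128$. Take noiseless oracles with bias $2^{-j}$ and price $2^{\gamma j}$, over a finite range of integers $j$ that includes all with $\mu\sqrt\epsilon/4\le2^{-j}\le\kappa^{1/4}\mu R_0$. Up to factors depending only on $\gamma$,*
$$
\mathrm{Cost}^*(\epsilon)\asymp(\mu\sqrt\epsilon)^{-\gamma}\cdot\begin{cases}\kappa^{(2-\gamma)/4},&\gamma<2,\\ \log^2\kappa,&\gamma=2,\\ 1,&\gamma>2.\end{cases}
$$

*Proof.* An edge from relative bias $b'$ to $b\le b'$ has length
$$(\mu r)^{-\gamma/2}b'b^{-\gamma/2}\ge(\mu r)^{-\gamma/2}\int_b^{b'}t^{-\gamma/2}dt.$$
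By Lemma 1(i), $D(r)\ge(\mu r)^{-\gamma/2}\int_1^{\kappa^{1/4}}t^{-\gamma/2}dt$. The path through all levels with relative bias in $(1/2,\kappa^{1/4}]$ attains this up to a constant. The sum over stages is geometric. Apply Theorem 1 at $\epsilon/2$ and $2\epsilon$ with $\delta=1/2$. ∎

Paing and Jacot (2026, Table 1) obtain these upper bounds with an extra logarithm of the accuracy. Their lower bound does not depend on $\kappa$. Corollary 2 shows that the factors $\kappa^{(2-\gamma)/4}$ and $\log^2\kappa$ are necessary.

## 4 Unknown bias: arbitration by trusted gradients

Now suppose the $\mathcal B_\lambda$ are unknown. Following Gupta and Li, assume that a trusted module returns $\nabla f(x)$ at price $c_{\rm cert}$. We count this module among the $\ell$ oracles, which can only decrease $\mathcal C(\epsilon)$.

**Theorem 2 (Certified optimization with unknown bias).** *Algorithm 3 below does not use the biases. It stops almost surely, its output always satisfies $\|\hat x-x^*\|^2\le\epsilon$, and its expected cost is*
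$$\widetilde O\big(\ell\,(\mathcal C(\epsilon)+c_{\rm cert})\big).$$

The bound of Gupta and Li (2026, Theorem 3) is at least $\mathrm{Cost}_{\rm adap}(\epsilon)$. For the pool in Corollary 1(ii), with the exact oracle as the trusted module, their bound is $\Omega(\kappa)$ and ours is $\widetilde O(\sqrt\kappa)$. Our overhead factor can make their bound the smaller one when switching is already near-optimal.

### 4.1 Paying for disagreement

Lemma 1(ii) says that each tolerance has an oracle that is both affordable and accurate. We do not need to identify it. If all affordable oracles agree, they are all accurate. If they disagree, one trusted gradient eliminates at least one of them. This is the principle of disagreement-based active learning (Cohn et al., 1994).

The following routine has a radius $r$, a budget $B$ and a repetition count $Q$. Its levels are $k=0,\dots,I$, where $I=\lfloor\log_4\sqrt\kappa\rfloor$. Level $k$ has tolerance $\tau_k=2^k\mu r$ and a list $\mathcal P_k$, initially $\{\lambda:4^kc_\lambda\le B\}$.

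> **Algorithm 2 (Consensus at level $k$ and point $x$).**
> 1. If $\mathcal P_k$ is empty, abandon the current trial.
> 2. For each $\lambda\in\mathcal P_k$, compute $Q$ independent means of $\lfloor B/(4^kc_\lambda)\rfloor$ answers. Its *estimate* is the mean around which the smallest ball contains more than half of these means.
> 3. If all estimates are within $8\tau_k$ of one another, return the first.
> 4. Otherwise buy $\nabla f(x)$, remove from $\mathcal P_k$ every oracle whose estimate is more than $4\tau_k$ from it, and return $\nabla f(x)$.

The selection rule in Step 2 is due to Nemirovski and Yudin (1983). Let $V_k$ be the output at level $k$, let $V_{-1}=\nabla f(x)$, and draw $U$ uniformly from $[0,1]$. We use the estimator
$$
G(x)=V_I+\sum_{k=0}^I4^{I-k}\,\mathbf 1\{U\le4^{k-I}\}\,(V_{k-1}-V_k), \tag{4}
$$
and evaluate only the $V_k$ that it needs.

### 4.2 Producing a certificate

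Let $\mathsf G^\phi(y)=3L\big[y-\Pi_X(y-\nabla\phi(y)/(3L))\big]$. For $y\in X$ and convex $3L$-smooth $\phi$ with minimum $\phi^*$ over $X$, the standard gradient-mapping inequalities give
$$
\|\mathsf G^\phi(y)\|^2\le6L[\phi(y)-\phi^*],\qquad\|y-x^*\|\le\tfrac2\mu\|\mathsf G^f(y)\| \tag{5}
$$
(Nesterov, 2004; Gupta and Li, 2026, Lemma 1). Like Gupta and Li, we make $\mathsf G^f$ small by recursive regularization (Allen-Zhu, 2018; Foster et al., 2019).

In this section and Appendix B, set
$$
S=\lceil\log_2\kappa\rceil,\quad\chi=8(3S+2)^2,\quad\Delta_0=\mu\epsilon/\chi,\quad S'=\lceil\log_2(LR_0^2/\Delta_0)\rceil,\quad E=S+S',
$$
$$
h=\lceil12\sqrt E\rceil,\quad M=900h^3(I+1)^2\chi,\quad t_0=4^IM,\quad Q=\lceil8\ln(12Eht_0(I+1))\rceil .
$$

The procedure $\mathsf{Epoch}(\phi,y,\Delta)$ takes a function $\phi$ that equals $f$ plus a known quadratic and has strong convexity modulus $\mu_\phi$. It sets $r^2=\max\{\epsilon,\mu_\phi\Delta/\mu^2\}$ and resets the lists. It then runs (3) for $t=t_0+1,\dots,ht_0$ from $x_{t_0}=z_{t_0}=y$, with $\mu_\phi$ in place of $\mu$ and $\eta=\mu_\phi t_0^2$. The gradient estimate is (4) plus $\nabla(\phi-f)$. The output is $x_{ht_0}$.

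> **Algorithm 3 (Certified trials).** For $B=c_{\rm cert},2c_{\rm cert},4c_{\rm cert},\dots$, run the following trial.
> 1. Starting from $y^0$, apply $\mathsf{Epoch}(f,\cdot,2^i\Delta_0)$ successively for $i=S',\dots,1$. Call the result $y_0$, and put $\phi_0=f$.
> 2. For $j=1,\dots,S$, set $\phi_j=\phi_{j-1}+\frac{2^{j-1}\mu}2\|\cdot-y_{j-1}\|^2$ and $y_j=\mathsf{Epoch}(\phi_j,y_{j-1},2^{1-j}\Delta_0)$.
> 3. Buy $\nabla f(y_S)$. If $\|\mathsf G^f(y_S)\|\le\mu\sqrt\epsilon/2$, stop and return $y_S$.

Appendix B proves Theorem 2.

## 5 Concluding remarks

A biased oracle should be valued together with the oracles that can correct it, and the shortest-path formula gives this value up to constants. The result is a worst-case statement in high dimension, and we have not optimized the constants. Structured biases may allow lower costs. We do not know whether the factor $\ell$ in Theorem 2 is necessary.

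## A Proofs in Section 2

### A.1 Proof of Theorem 1(a)

Smoothness, Young's inequality and $\|\nabla f(x')\|^2\le2L[f(x')-f^*]$ give
$$
f(x)-f^*\le2[f(x')-f^*]+L\|x-x'\|^2. \tag{6}
$$

**Lemma 2 (One accelerated step).** *Let $\phi$ be $L_\phi$-smooth and $\mu_\phi$-strongly convex, with minimizer $x_\phi$ over $X$. Run (3) with modulus $\mu_\phi$, with $\eta\ge4L_\phi$, and with $G_t=\nabla\phi(\underline x_t)+\beta_t+e_t$. Put*
$$A_t=\tfrac{t(t+1)}2,\qquad\Psi_t=A_t[\phi(x_t)-\phi^*]+\tfrac\eta2\|z_t-x_\phi\|^2.$$
*Then*
$$
\Psi_t\le\Psi_{t-1}-t\langle e_t,z_{t-1}-x_\phi\rangle+\frac{t^2\|e_t\|^2}\eta+\frac{t\|\beta_t\|^2}{2\mu_\phi}.
$$

*Proof.* The function $q(z)=\phi(\underline x_t)+\langle\nabla\phi(\underline x_t),z-\underline x_t\rangle+\frac{\mu_\phi}2\|z-\underline x_t\|^2$ is convex and at most $\phi$. Since $x_t-\underline x_t=\theta_t(z_t-z_{t-1})$, $A_t\theta_t=t$ and $A_t\theta_t^2\le2$, smoothness gives
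$$
A_t\phi(x_t)\le A_{t-1}\phi(x_{t-1})+tq(z_t)+L_\phi\|z_t-z_{t-1}\|^2 .
$$
Strong convexity of the problem defining $z_t$ gives
$$
tq(z_t)\le t\phi^*-t\langle\beta_t+e_t,z_t-x_\phi\rangle+\tfrac\eta2\|z_{t-1}-x_\phi\|^2-\tfrac\eta2\|z_t-z_{t-1}\|^2-\tfrac{\eta+t\mu_\phi}2\|z_t-x_\phi\|^2 .
$$
Add these inequalities. By Young's inequality, absorb $-t\langle e_t,z_t-z_{t-1}\rangle$ into $-\frac\eta4\|z_t-z_{t-1}\|^2$, and absorb the $\beta_t$ term into $-\frac{t\mu_\phi}2\|z_t-x_\phi\|^2$. ∎

**1°. The estimator.** Fix a stage with radius $r$, and write $D=D(r)$ and $W(x)=\mu[f(x)-f^*]+\mu^2r^2$. For now, ignore the redrawing of coins.

The mean of (2) is $g_{\lambda_J}(x)$, so its bias is at most $\mu r$. One answer of $\lambda_j$ has variance at most $v_jW(x)$. For $j\ge2$, Lemma 1(i) gives $\|g_{\lambda_j}(x)-g_{\lambda_{j-1}}(x)\|\le2b_{j-1}\mu r$. Since $1/p_j-1\le N/m_j$, the $j$th term of (2) has variance at most
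$$
NW(x)\Big(\frac{4b_{j-1}^2+v_j}{m_j}+\frac{v_{j-1}}{m_{j-1}}\Big).
$$
The first term has variance at most $NW(x)v_1/m_1$, because $p_1=1$. The terms are independent, so the total variance is at most
$$
4NW(x)\sum_j\frac{D_j^2}{c_jm_j}=\nu W(x),\qquad\nu:=\frac{4N}\Lambda .
$$

Over $N$ evaluations, $Y_j$ uses at most $2m_j$ queries in expectation, and $Y_j'$ uses at most $m_{j-1}+m_j$. As $c_{j-1}\le c_j$, the expected cost is at most $4\sum_jc_jm_j=4\Lambda D^2$.

**2°. One stage.** Suppose $\mathbb E\|y-x^*\|^2\le4r^2$. We have $\eta\ge4L$, so Lemma 2 applies to $f$, with $\beta_t$ the bias and $e_t$ the centered noise.

Using (6) with $x'=(1-\theta_t)x_{t-1}+\theta_tx^*$ gives $A_t[f(\underline x_t)-f^*]\le2\Psi_{t-1}$. Since $t^2\le2A_t$,
$$
\mathbb E\Psi_t\le\Big(1+\frac{4\nu\mu}\eta\Big)\mathbb E\Psi_{t-1}+\frac{t^2\nu\mu^2r^2}\eta+\frac{t\mu r^2}2 .
$$
Now $\mathbb E\Psi_0\le2\eta r^2$, $\sum_{t\le N}t^2\le NA_N$ and $\nu\mu N/\eta=\delta/32$. Therefore
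$$
\tfrac2\mu\mathbb E[f(x_N)-f^*]\le e^{\delta/8}\Big(\frac\delta8+\frac\delta{16}+1\Big)r^2\le e^{5\delta/16}r^2 .
$$

**3°. Redrawing and restarting.** By Markov's inequality, a draw of the coins is accepted with probability at least $1-\delta/8\ge e^{-\delta/7}$. The error is nonnegative, so conditioning on acceptance raises its bound to at most $e^{\delta/2}r^2\le(1+\delta)r^2$.

The hypothesis of 2° holds at every stage, because $R_0^2\le2r_{K-1}^2$ and $(1+\delta)r_{k+1}^2\le4r_k^2$. Finally, $32\Lambda/\delta=2^{18}\delta^{-3}$. ∎

### A.2 Ingredients of the lower bound

The first lemma chooses the chains for one stage. Chain $i$ has weight $w_i$ and length $n_i$. A query to oracle $\lambda$ will expose its next link with probability $p_{\lambda i}$.

**Lemma 3 (Chains dual to the shortest path).** *Fix a radius with $D=D(r)<\infty$. There are finitely many weights $w_i>0$ summing to one, integers $n_i\ge1$, and numbers $p_{\lambda i}\in[0,1]$ such that, for every $\lambda$,*
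$$
\sum_{i:\,p_{\lambda i}=0}w_in_i\le16b_\lambda^2,\qquad
\sum_{i:\,p_{\lambda i}>0}\Big(\frac1{p_{\lambda i}}-1\Big)w_in_i\le2^{-13}v_\lambda,\qquad
\sum_i\frac{p_{\lambda i}w_i}{n_i}\le\frac{2^{20}c_\lambda}{D^2}. \tag{7}
$$
*If $\kappa\ge900$, then all $n_i\le\sqrt\kappa/30$. If $\kappa<900$, there is one chain, of length one.*

*Proof.* Suppose first that $\kappa<900$. Take $p_\lambda=0$ if $b_\lambda>1$, and $p_\lambda=1/(1+2^{-13}v_\lambda)$ otherwise. In the second case $D^2\le30c_\lambda(1+v_\lambda)$, and (7) follows. From now on let $\kappa\ge900$.

**1°. A potential.** Put $\pi(\beta)=0$ for $0\le\beta\le1$. For $\beta>1$, let $\pi(\beta)$ be the least path length when $b_0$ is replaced by $\beta$. Then $\pi$ is nondecreasing and $\pi(\kappa^{1/4})=D$. Starting a path with $\lambda$ shows that
$$
\pi(\beta)-\pi(b_\lambda)\le\sqrt{c_\lambda(\beta^2+v_\lambda)}. \tag{8}
$$
For $i\ge0$, set
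$$\beta_i=2^{-i}\kappa^{1/4},\qquad d_i=\pi(\beta_i)-\pi(\beta_i/2),\qquad a_i=d_i/\beta_i.$$
Then $\sum_id_i=D$.

**2°. Selecting scales.** Discard the indices with $a_i<D/(4\kappa^{1/4})$. Their $d_i$ sum to at most $D/2$.

Group the remaining indices by $\lfloor\log_2a_i\rfloor$, and keep only the smallest index $i$ in each group. The other members of its group contribute at most $2a_i\sum_{j>i}\beta_j=2d_i$. The kept $d_i$ therefore sum to at least $D/6$.

Normalize them to weights $w_i$, so that $d_i/D\le w_i\le6d_i/D$, and set
$$n_i=\lceil\beta_i^2/(240w_i)\rceil.$$
Every kept index has $\beta_i>1$ and $\beta_i^2/w_i\le\beta_iD/a_i\le4\sqrt\kappa$. Hence
$$
n_i\le\lceil\sqrt\kappa/60\rceil\le\sqrt\kappa/30,\qquad w_in_i\le2\beta_i^2,\qquad w_i/n_i\le8640\,a_i^2/D^2 .
$$

**3°. Three classes of chains.** Fix an oracle and drop the subscript $\lambda$.

If $\beta_i<2b$, set $p_i=0$. A geometric sum bounds the first expression in (7) by $\frac{32}3b^2$.

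Next consider the indices with $2b\le\beta_i\le\sqrt v$, if there are any, and let $\omega$ be their total weight. Their intervals $(\beta_i/2,\beta_i]$ are disjoint and lie in $(b,\sqrt v]$. So (8) gives $\omega\le6\sqrt{2cv}/D$. Set $p_i=\min\{1,2^{13}n_i\omega/v\}$. These indices contribute at most $2^{-13}v$ to the second expression in (7). They contribute at most $2^{13}\omega^2/v\le72\cdot2^{13}c/D^2$ to the third.

For the remaining indices, set $p_i=1$. Here $\beta_i/2\ge b$ and $\beta_i^2>v$, so (8) gives $a_i\le\sqrt{2c}$. The $a_i$ lie in distinct dyadic intervals, so $\sum a_i^2\le\frac73\cdot2c$. These indices contribute at most $40320\,c/D^2$ to the third expression.

Since $72\cdot2^{13}+40320<2^{20}$, the proof is complete. ∎

We now assemble $S$ stages, with radii $\rho_s=32^{1-s}\rho_1$. Stage $s$ has weights $w_{si}$ and lengths $n_{si}$ given by Lemma 3 at some radius. Take orthonormal directions $u_{sij}$, $1\le j\le n_{si}$, and define coordinates
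$$
y_{sij}(x)=\frac{\langle u_{sij},x\rangle}{\rho_s}\sqrt{\frac{n_{si}}{w_{si}}}.
$$
The *depth* $j_{si}(x)$ is the largest $j$ with $|y_{sij}(x)|>1/(16n_{si})$, or zero if there is none. The *progress* in stage $s$ is
$$P_s(x)=\sum_iw_{si}\,j_{si}(x)/n_{si}.$$
We say that $x$ is *held at $s$* if $P_s(x)\le1/2$ and $P_t(x)=0$ for all $t>s$.

**Lemma 4 (The hard objective).** *Let $\kappa\ge2$. There is a convex function $\Phi$, independent of the directions, such that $f(x)=\frac\mu2\|x\|^2+\Phi(y(x))$ has the following properties.*

*(a) It is $L$-smooth, and its unconstrained minimizer satisfies $\|x^*\|^2\le\sum_s\rho_s^2$.*

*(b) If $P_s(x)\le1/2$, then $\|x-x^*\|^2\ge\rho_s^2/8$.*

*(c) If $x$ is held at $s$, then*
$$\nabla f(x)=\mu x+Z+\sum_iF_i,\qquad\|F_i\|^2\le512\mu^2\rho_s^2w_{si}n_{si}.$$
*Here $Z$ is a linear combination of directions from earlier stages and of the $u_{sij}$ with $j\le j_{si}(x)$. Each $F_i$ is a linear combination of the directions $u_{sij}$ of chain $i$ with $j\le j_{si}(x)+1$. All coefficients are determined by $s$ and $y(x)$.*

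*Proof.* We will show that every coordinate $y_{sij}(x^*)$ is at least $11/16$. This implies (b). Indeed, each coordinate of $x$ beyond its depth differs from that of $x^*$ by at least $1/2$, so $\|x-x^*\|^2\ge\rho_s^2(1-P_s(x))/4$.

Steps 1°–4° treat $\kappa\ge900$. Put $\bar n=\sqrt\kappa/30$.

**1°. Construction.** Define $\psi_n(t)=\int_0^t\min\{1,(8nz-1)_+\}\,dz$. This function is nonnegative, convex and $8n$-smooth, with derivative in $[0,1]$. Both $\psi_n$ and $\psi_n'$ vanish for $t\le1/(8n)$, and
$$t-\tfrac1{4n}\le\psi_n(t)\le\big(t-\tfrac1{8n}\big)_+.$$
With $y_{si0}=1$, let
$$
\gamma_{si}=\sum_{j=1}^{n_{si}}\psi_{n_{si}}(y_{si,j-1}-y_{sij}),\qquad\Gamma_s=\sum_iw_{si}\gamma_{si}.
$$
Telescoping the first $j$ terms gives
$$
\gamma_{si}\ge\tfrac34-y_{sij}\qquad\text{for every }j. \tag{9}
$$
Put $\alpha_s=8\mu\rho_s^2$ and $\Phi=H(\Gamma_1,\dots,\Gamma_S)$, where
$$
H(\Gamma)=\max_{1=\tau_0\ge\tau_1\ge\dots\ge\tau_S\ge0}\ \sum_{s=1}^S\alpha_s\Big[(2\tau_{s-1}-\tau_s)\Gamma_s-\frac{(2-\tau_s)^2}{32}\Big].
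$$
The maximizer is unique. Thus $H$ is convex and differentiable, with $\partial_sH=\alpha_s(2\tau_{s-1}-\tau_s)\in[0,2\alpha_s]$. In particular $\Phi$ is convex. With $\Gamma_{S+1}=0$, the derivative of the maximand in $\tau_s$ is
$$
\alpha_s\Big[-\Gamma_s+2^{-9}\Gamma_{S+1\wedge(s+1)}+\frac{2-\tau_s}{16}\Big], \tag{10}
$$
where the middle term is simply $2^{-9}\Gamma_{s+1}$.

**2°. Smoothness.** Let $\|\Delta\|_\alpha^2=\sum_s\alpha_s\Delta_s^2$. The maximand is $\frac1{16}$-strongly concave in this norm. By (10), changing $\Gamma$ by $\Delta$ changes its gradient, taken in the corresponding inner product, by at most $\frac{17}{16}\|\Delta\|_\alpha$. Since $8(17/16)^2\le10$,
$$
H(\Gamma+\Delta)\le H(\Gamma)+\langle\nabla H(\Gamma),\Delta\rangle+10\|\Delta\|_\alpha^2 .
$$

Each $\Gamma_s$ depends only on the projection of $x$ onto the span of stage $s$, and these spans are orthogonal. Since $|\partial\gamma_{si}/\partial y_{sij}|\le1$,
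$$\|\nabla_x\Gamma_s\|^2\le\sum_iw_{si}n_{si}^2/\rho_s^2\le\bar n^2/\rho_s^2.$$
Also $\gamma_{si}$ is $32n_{si}$-smooth in $y$, so $\Gamma_s$ is $(32\bar n^2/\rho_s^2)$-smooth in $x$.

Combining these bounds, the first-order remainder of $\Phi(y(x))$ for a displacement $e$ is at most $8\mu(32+10)\bar n^2\|e\|^2$. So $f$ is smooth with constant $\mu(1+672\bar n^2)\le L$.

**3°. The minimizer.** Let $x^\circ$ minimize $\frac\mu2\|x\|^2+\sum_s\alpha_s\Gamma_s$. It lies in the span of the directions, and on each chain it minimizes $\|y\|^2/(2n)+8\gamma(y)$. Comparison with $y=(1,\dots,1)$ gives $\|y\|^2\le n$ and $\gamma\le1/16$. Hence $\|x^\circ\|^2\le\sum_s\rho_s^2$, and (9) shows that all its coordinates are at least $11/16$.

At $x^\circ$ we have $0\le\Gamma_s\le1/16$, so all derivatives (10) are nonnegative. The maximizer is therefore $\tau\equiv1$, and $\partial_sH=\alpha_s$. This gives $\nabla f(x^\circ)=0$, so $x^*=x^\circ$.

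**4°. Later stages are invisible.** Let $x$ be held at $s$. The chains of stage $s$ with depth less than their length have total weight at least $1/2$. So (9) gives $\Gamma_s\ge11/32$. For $t>s$, only the first link of each chain is nonzero, and $\Gamma_t\le1$.

Suppose the maximizer had $\tau_s>0$. Shrinking $\tau_s,\dots,\tau_S$ by a common factor is feasible. By (10), the derivative of the maximand in that direction is at least
$$
\tau_s\alpha_s\Big[\frac{11}{32}-\frac{2^{-9}+1/8}{1-2^{-10}}\Big]>0,
$$
a contradiction. So $\tau_t=0$ for $t\ge s$, and $\partial_tH=0$ for $t>s$.

In chain $i$ of stage $s$, write $j=j_{si}(x)$. All links after link $j+1$ have zero gradient. If $j<n_{si}$, let
$$
F_i=\partial_sH\cdot w_{si}\,\nabla_x\psi_{n_{si}}(y_{sij}-y_{si,j+1}),
$$
and otherwise let $F_i=0$. Then
$$\|F_i\|^2\le(2\alpha_sw_{si})^2\cdot\frac{2n_{si}}{w_{si}\rho_s^2}=512\mu^2\rho_s^2w_{si}n_{si}.$$
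The remaining terms form $Z$.

**5°. The case $2\le\kappa<900$.** Now each stage has one direction $u_s$ and one coordinate $y_s$. With $y_0=1$, take
$$
\Phi=32\mu\sum_{s=1}^S\rho_s^2\,\psi_1(y_{s-1}-y_s/32).
$$
The argument of the $s$th term has gradient $(u_{s-1}-u_s)/(32\rho_s)$, where $u_0=0$. Hence $\Phi(y(x))$ is $\mu$-smooth and $f$ is $2\mu$-smooth.

Consider the point in the span with $y_s=31/32$ for $s<S$ and $y_S=1$. All derivatives $\psi_1'$ equal one there, and substitution shows that $\nabla f$ vanishes. This gives (a) and (b).

If $x$ is held at $s$, the terms after the $s$th have zero gradient. Take $F=-\mu\rho_s\psi_1'(y_{s-1}-y_s/32)\,u_s$. This gives (c). ∎

The last ingredient says that undisclosed directions cannot be guessed.

**Lemma 5 (Hidden directions).** *Let $\mathcal U$ be a finite family of independent directions, each uniform on the unit sphere of its own $m$-dimensional coordinate block. Consider a procedure with at most $T\le m$ rounds. In each round it picks a point of norm at most $R_0$, learns its inner products with all directions, and then has some directions disclosed. All choices depend only on what has been learned and on randomness independent of $\mathcal U$.*

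*Call a point $x$ blind if $|\langle u,x\rangle|\le\tau$ for every $u$ that is undisclosed when $x$ is picked. Then all points are blind with probability at least $1-|\mathcal U|TR_0^2/(m\tau^2)$.*

*Proof.* Fix $u$, and condition on the other directions and on the auxiliary randomness. Until $u$ is disclosed, each point is a function of earlier inner products with $u$.

Apply Gram–Schmidt to the components of these points in the block of $u$. When no new vector arises, or after disclosure or termination, pad by a fixed rule. This gives orthonormal $e_1,\dots,e_T$, where $e_t$ is determined by $\langle u,e_1\rangle,\dots,\langle u,e_{t-1}\rangle$.

By rotational invariance, these inner products have the law of the first $T$ coordinates of $u$. Hence $\mathbb E\sum_t\langle u,e_t\rangle^2=T/m$. Every point picked before disclosure satisfies $\langle u,x\rangle^2\le R_0^2\sum_t\langle u,e_t\rangle^2$. Markov's inequality and a union bound finish the proof. ∎

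### A.3 Proof of Theorem 1(b)

Take an algorithm with accuracy $(1-\delta)\epsilon$ and expected cost at most $\bar C<\infty$ on all instances. In both constructions below, $y^0=0$, $X$ is the ball of radius $R_0$ about the origin, and the directions are drawn as in Lemma 5. Projecting the output onto $X$ does not increase its error.

**1°. Simulation.** For each construction we give a disclosure rule. The answer to a blind query will be computable from the point, its inner products, the sample, and the directions disclosed by the end of that round.

We can therefore run the algorithm inside the procedure of Lemma 5, counting its output as a last point. We halt at the first point that is not blind, or after $T$ rounds. The simulated run is an initial segment of the true run, so its expected cost is at most $\bar C$.

The algorithm makes $T$ or more queries with probability at most $\bar C/(T\min_\lambda c_\lambda)$. Choose first $T$ and then $m$ large. With probability $1-o(1)$, the simulation reaches the output and all points are blind.

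**2°. The final accuracy.** Evaluate $b_\lambda$ and $v_\lambda$ at $r_0=\sqrt\epsilon$, and let
$$C_0=\min_{\lambda:\,b_\lambda\le1}c_\lambda(1+v_\lambda),$$
with $\min\varnothing=\infty$. Take $f(x)=\frac\mu2\|x-\sqrt\epsilon u\|^2$ and $\tau=\delta\sqrt\epsilon/4$.

On the slab $|\langle u,x\rangle|\le\tau$, we have $\|x-x^*\|^2\ge(1-\delta/2)\epsilon$ and $f(x)-f^*\ge\mu\epsilon/4$. Outside the slab, all oracles are exact. Inside it, an oracle with $b_\lambda>1$ returns $\mu x$. Any other oracle returns
$$\mu x-\frac\zeta{p_\lambda}\mu\sqrt\epsilon\,u,\qquad\zeta\sim\mathrm{Bernoulli}(p_\lambda),\qquad p_\lambda=\frac1{1+v_\lambda/4}\le\frac{4c_\lambda}{C_0}.$$
The first answer has bias $\mu\sqrt\epsilon<\mathcal B_\lambda$. The second is unbiased with variance $\mu^2\epsilon v_\lambda/4$. So (1) holds.

Disclose $u$ when $\zeta=1$. This happens with probability at most $4\bar C/C_0$. Therefore
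$$1-\delta\ge(1-\delta/2)\big(1-4\bar C/C_0-o(1)\big).$$
It follows that $C_0<\infty$ and
$$
\bar C\ge\delta C_0/8 . \tag{11}
$$
In particular, $D(r)<\infty$ for all $r\ge r_0$.

**3°. The multistage instance.** Let $S$ be the largest integer with $2^{5+10(S-1)}\epsilon\le R_0^2/2$. Then $S\ge1$ and $K\le10S+6$. Set $\rho_s^2=2^{5+10(S-s)}\epsilon$. For stage $s$, apply Lemma 3 at the radius
$$\bar\rho_s=2^{13/2}\rho_s=r_{18+10(S-s)},$$
and call the resulting probabilities $p_{\lambda si}$. Here $r_k^2=2^k\epsilon$ for all $k\ge0$. Take $f$ from Lemma 4. Its minimizer is interior to $X$.

A sample of oracle $\lambda$ consists of independent coins $\zeta_{si}\sim\mathrm{Bernoulli}(p_{\lambda si})$. If $x$ is held at no stage, the oracle returns $\nabla f(x)$. Otherwise it takes the least $s$ at which $x$ is held and returns
$$
\mu x+Z+\sum_{i:\,p_{\lambda si}>0}\frac{\zeta_{si}}{p_{\lambda si}}F_i .
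$$
The $F_i$ are orthogonal. By (7) and Lemma 4(c), the squared bias is at most
$$2^{13}\mu^2\rho_s^2\,b_\lambda(\bar\rho_s)^2=\mathcal B_\lambda^2,$$
and the variance is at most
$$\frac{\mu^2\rho_s^2}{16}v_\lambda(\bar\rho_s)\le\mathcal L_\lambda\frac{\mu\rho_s^2}{16}+\sigma_{\lambda,*}^2.$$
Lemma 4(b) gives $f(x)-f^*\ge\mu\rho_s^2/16$. So (1) holds at every $x$.

**4°. Disclosure.** Maintain a current stage $s$, initially $1$, and counters $k_{si}$, initially zero. The disclosed directions are all those of earlier stages and the first $k_{si}$ of each chain in stage $s$.

At each query, increase $k_{si}$ by one, up to $n_{si}$, whenever $\zeta_{si}=1$. Once $\sum_iw_{si}k_{si}/n_{si}>1/2$, freeze these counters, disclose the rest of stage $s$, and pass to stage $s+1$.

Choose $\tau$ so small that a blind point has $|y_{tij}|\le1/(16n_{ti})$ on every undisclosed direction. A blind query is then held at the current stage, with $j_{si}(x)\le k_{si}$. The oracle uses this stage or an earlier one. By Lemma 4(c), its answer involves only directions disclosed by the end of the round, as 1° requires. After stage $S$ is passed, every direction is known.

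If stage $S$ has not been passed, a blind output has $P_S\le1/2$. Its squared error is then at least $\rho_S^2/8=4\epsilon$. By Markov's inequality, such an error has probability at most $1/4$. For large $T$ and $m$, the simulation therefore passes stage $S$ with probability at least $1/2$.

**5°. Counting the cost.** Consider
$$
\Xi=\sum_sD(\bar\rho_s)^2\sum_i\frac{w_{si}k_{si}}{n_{si}} .
$$
By the third inequality in (7), a query to $\lambda$ increases $\Xi$ by at most $2^{20}c_\lambda$ in conditional expectation. So $\mathbb E\,\Xi\le2^{20}\bar C$ at the end of the simulation. If stage $S$ is passed, then $\Xi\ge\frac12\sum_sD(\bar\rho_s)^2$. Since $D$ is nonincreasing,
$$
\bar C\ge2^{-22}\sum_sD(\bar\rho_s)^2\ge\frac{2^{-22}}{10}\sum_{k=18}^{10S+17}D(r_k)^2 . \tag{12}
$$

This covers every term of $\mathcal C(\epsilon)$ with $k\ge18$. For the others, take a shortest path at $r_{18}$ and append an oracle attaining $C_0$. At radius $r_0$, each old edge is at most $2^9$ times longer, and the new edge has length at most $2^9\sqrt{C_0}$. Hence
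$$
\sum_{k<18}D(r_k)^2\le18D(r_0)^2\le18\cdot2^{19}\big(D(r_{18})^2+C_0\big).
$$
Together with (11) and (12), this gives $\mathcal C(\epsilon)=O(\bar C/\delta)$. ∎

*Remark.* The disclosure rules do not depend on the query point. The proof therefore also covers algorithms that evaluate one sample at two points chosen together, as the subroutine of Gupta and Li does.

## B Proofs in Section 4

### B.1 Proof of Theorem 2

By (5), any returned point satisfies $\|\hat x-x^*\|^2\le\epsilon$. It remains to bound the expected cost. Put $D_*=D(\sqrt\epsilon)$, so that $D_*^2\le\mathcal C(\epsilon)$.

In 1°–3°, assume $B\ge24h^2D_*^2$. Consider an epoch in which $\phi$ is $3L$-smooth, $\mu_\phi\ge\mu$, and
$$
\phi(y)-\phi^*\le\Delta,\qquad\mu_\phi\Delta\ge\mu\Delta_0,\qquad\phi\ge f,\qquad\phi^*-f^*\le2\Delta_0 . \tag{13}
$$
We first show that its output has gap at most $\Delta/2$, with probability at least $1-1/(6E)$. The parameter choices give
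$$\eta\ge12L,\qquad\mu^2r^2\le\chi\mu_\phi\Delta,\qquad\mu r^2\ge\max\{\Delta,2\Delta_0\}.$$

**1°. An idealized epoch.** At each iteration, imagine drawing the samples for all oracles and levels before $U$. This determines the value each $V_k$ would take. Lists are still updated only at the levels that are evaluated. In the idealized epoch, replace $V_k$ by the true gradient whenever it is undefined or has error greater than $12\tau_k$.

Averaging over $U$ shows that (4) is then conditionally unbiased. By Minkowski's inequality, its root mean square error is at most
$$12\tau_I+\sum_{k=0}^I2^{I-k}\cdot18\tau_k\le30(I+1)2^I\mu r=:\sigma .$$
In Lemma 2 we have $\Psi_{t_0}\le2t_0^2\Delta$. The choice of $M$ gives
$$\sum_{t\le ht_0}\frac{t^2\sigma^2}\eta\le\frac{h^3t_0\sigma^2}{\mu_\phi}\le t_0^2\Delta.$$
So $\Psi_t+\sum_{t<t'\le ht_0}t'^2\sigma^2/\eta$ is a nonnegative supermartingale with initial value at most $3t_0^2\Delta$. By the maximal inequality,
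$$
\Psi_t\le h^2t_0^2\Delta/4\qquad\text{for all }t_0\le t\le ht_0, \tag{14}
$$
except with probability $12/h^2\le1/(12E)$. On this event, the output has gap at most $\Delta/2$.

**2°. The real epoch agrees with it.** Suppose the bound (14) holds at time $t-1$. Then $\phi(x_{t-1})-\phi^*\le h^2\Delta/2$ and $\|z_{t-1}-x_{t-1}\|^2\le3h^2\Delta/\mu_\phi$. Consequently,
$$L\|\underline x_t-x_{t-1}\|^2\le12Lh^2\Delta/\eta\le h^2\Delta.$$
By (6) and (13), $f(\underline x_t)-f^*\le3h^2\mu r^2$.

For level $k$, fix a reference oracle given by Lemma 1(ii) with $n=4^k$. Its bias is at most $\tau_k$. It belongs to the initial list, because $4^kc_\lambda\le D(r)^2\le D_*^2\le B$. Its batch size is at least $B/(2\cdot4^kc_\lambda)$, so each batch mean has variance at most
$$
\frac{2\cdot4^kc_\lambda}B\cdot3h^2v_\lambda(r)\mu^2r^2\le\frac{6h^2D_*^2}B\tau_k^2\le\frac{\tau_k^2}4 .
$$
By the inequalities of Chebyshev and Hoeffding, more than half of the $Q$ means lie within $\tau_k$ of $g_\lambda(\underline x_t)$, except with probability $e^{-Q/8}$. In that case, the selected ball has radius at most $2\tau_k$ and contains one of these means. The estimate is then within $4\tau_k$ of $\nabla f(\underline x_t)$.

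Take a union bound over the levels and the iterations of the idealized epoch, up to the first violation of (14). Some reference estimate fails with probability at most $ht_0(I+1)e^{-Q/8}\le1/(12E)$.

If none fails and (14) holds, then no reference oracle is removed, and every $V_k$ has error at most $12\tau_k$. No replacement occurs, so the real and idealized epochs coincide. This proves the claim about one epoch.

**3°. A successful trial passes the test.** Suppose that all earlier epochs have halved their gap bounds. Condition (13) holds in Step 1 of Algorithm 3, because $f(y^0)-f^*\le LR_0^2/2$.

In Step 2, write $\mu_j=2^j\mu$ and $\Delta_j=2^{-j}\Delta_0$. The function $\phi_j$ is $\mu_j$-strongly convex and $3L$-smooth. Moreover,
$$
\phi_{j-1}^*\le\phi_j^*\le\phi_j(y_{j-1})=\phi_{j-1}(y_{j-1})\le\phi_{j-1}^*+\Delta_{j-1}.
$$
This gives (13) for the next epoch. Hence all $E$ epochs succeed with probability at least $5/6$.

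On that event, put $\varpi=\sqrt{2\mu\Delta_0}$. By strong convexity, $y_j$ and $y_{j-1}$ are within $\varpi/\mu_j$ and $\sqrt2\,\varpi/\mu_j$, respectively, of the minimizer of $\phi_j$. So $\|y_j-y_{j-1}\|\le3\varpi/\mu_j$, and summing gives $\|y_S-y_j\|\le3\varpi/\mu_j$. Thus
$$\|\nabla(\phi_S-f)(y_S)\|\le\sum_{j<S}\mu_j\|y_S-y_j\|\le3S\varpi.$$
Since $L\le\mu_S$, (5) gives $\|\mathsf G^{\phi_S}(y_S)\|^2\le6L\Delta_S\le3\varpi^2$. Nonexpansiveness of the projection now yields
$$\|\mathsf G^f(y_S)\|\le(3S+2)\varpi=\mu\sqrt\epsilon/2,$$
so the test is passed.

**4°. Total cost.** Let $B$ be arbitrary. In one epoch, level $k$ is evaluated at most $4^{k+1}hM$ times in expectation, and each evaluation spends at most $\ell QB/4^k$ on batches. The term $V_{-1}$ needs at most $hM$ trusted gradients in expectation. Every disagreement removes an oracle from a list, so disagreements need at most $\ell(I+1)$ more.

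The quantities $E,h,M,I,Q$ are polylogarithmic. A trial therefore has expected cost $\widetilde O(\ell(B+c_{\rm cert}))$, whether or not it succeeds.

The budget starts at $c_{\rm cert}$ and doubles. Once it reaches $24h^2D_*^2$, each trial fails with probability at most $1/6$, independently of earlier trials. The algorithm thus stops almost surely. Summing the geometric series before and after this threshold gives expected cost $\widetilde O(\ell(D_*^2+c_{\rm cert}))$. ∎
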